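# On Sum-Aggregation ReLU Graph Neural Networks over Dense Random Graphs: Convergence Is $\Pi^0_3$-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the probability that a graph neural network (GNN) accepts a large random pointed graph. The networks have sum aggregation, ReLU activation, integer weights and no global readout. The graphs are directed or undirected, with constant edge probability and independent fair Boolean features. We show that every computable sequence of rationals in $[0,1]$ is followed, at a very slow pace, by the acceptance probability of some network of one fixed size. Hence, for rational edge probability, convergence and almost-sure acceptance are $\Pi^0_3$-complete, and the possible limits are exactly the limit-computable reals in $[0,1]$.

## 1 Introduction

A GNN will rarely meet a specification on all inputs. Ghosh and Schwarzentruber [12] therefore propose to measure the proportion $\mu_n$ of accepted pointed graphs with $n$ vertices. They work with the modal logic $K^\#$, which corresponds to GNNs with truncated ReLU. On trees, they find a formula whose proportion of models depends on the parity of the branching factor. On graphs, they ask whether convergence is decidable, what its complexity is, and whether approximation algorithms exist. Their motivation is the verification of GNNs on large inputs.

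We answer these questions for GNNs with the ordinary, untruncated ReLU. In logical terms, we allow the operator $\#$ to add up numbers as well as truth values. For example, $\#\#1_q$ counts the walks of length two that end in a $q$-vertex.

One would expect such networks to be tame on random graphs. They apply a fixed number of piecewise linear maps, cannot multiply features, and are not given $n$. We show that their asymptotic behaviour is restricted only by computability. All the results below assume a constant edge probability $p\in(0,1)$ and independent fair Boolean features.

- *Universality.* For every computable sequence $r_0,r_1,\dots$ of rationals in $[0,1]$, there is a network whose acceptance probability stays near $r_0$, then near $r_1$, and so on, with an error tending to zero (Theorem 5). The same network works for every $p$, on directed and on undirected graphs.
- *Complexity.* For rational $p$, we determine the possible limits and the complexity of the asymptotic verification problems (Figure 1). No algorithm approximates the limit, even under the promise that it exists and equals 0 or 1.

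| | No features | A fixed, large enough number of Boolean features |
|---|---|---|
| Does $\mu_n$ converge? | always | $\Pi^0_3$-complete |
| Does $\mu_n$ tend to 1? | decidable | $\Pi^0_3$-complete |
| Possible limits | $0$ and $1$ | the limit-computable reals in $[0,1]$ |

*Figure 1. Results for sum-aggregation ReLU GNNs with integer weights, for a fixed rational $p\in(0,1)$.*

The starting point is the device behind the example of [12], an exact tie between two counts. Nested ties define sets of finely tuned sizes. With them, the network isolates a tiny random subgraph on which it can branch and take averages. There it counts the lattice points under a line of slope $\sqrt3$. The error term of this count is a logarithm, and this opens the way to arbitrary computations.

Our networks are built for the purpose, and the effect appears only for enormous $n$. The proof needs an unbounded activation, so it does not settle the questions of [12] for $K^\#$ itself.

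**Outline.** Section 2 reviews earlier work and Section 3 fixes the definitions. Section 4 states the main theorem and derives its consequences. Sections 5, 6 and 7 contain the three steps of the proof. Section 8 lists open problems.

## 2 Related Work

First-order logic has a zero-one law [11, 13], and its almost-sure theory is PSPACE-complete [14]. Convergence fails for monadic second-order logic [16], for first-order logic on some sparse random graphs [22], and for first-order logic with an equicardinality quantifier [15]. We borrow the general plan of these negative results: interpret arithmetic on a small definable set, then inspect a very slowly growing function of $n$. Their interpretations use set quantifiers or tuples of vertices, and a GNN has neither.

Adam-Day, Iliant and Ceylan [3] prove zero-one laws for GNN classifiers. For sum aggregation they assume an eventually constant activation and a non-degeneracy condition on the weights. Convergence laws for languages with averaging appear in [1, 2].

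Benedikt and Zhukovskii [7] prove concentration for a language with sums, under a condition on connectives that excludes unrestricted subtraction. They also observe that the sine of the number of edges does not converge. Our networks have neither a global sum nor a periodic connective. We know of no published non-convergence result for them.

The link between $K^\#$ and GNNs comes from [19, 6]. ReLU defines more Boolean queries than truncated ReLU [4]. Satisfiability for ReLU networks with readout is undecidable [6], and multiplying by a global quantity through aggregation, as in Fact 14, is familiar from such reductions. Those reductions may choose the input graph, whereas ours is random.

Two further ingredients are classical. The growth of the sawtooth sums in Lemma 16 goes back to Hardy and Littlewood, Hecke and Ostrowski; see [5]. The use of binomial quotients in Fact 18 is in the spirit of Robinson [21].

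## 3 Background and Preliminaries

### 3.1 Random pointed graphs

Fix $p\in(0,1)$. The vertices are $1,\dots,n$, and vertex $1$ is the point. Each proposition holds at each vertex with probability $1/2$.

- In the *directed model*, each ordered pair, loops included, is an edge with probability $p$.
- In the *undirected model*, each pair of distinct vertices is joined in both directions with probability $p$.

All choices are independent. The directed model with $p=1/2$ is the uniform distribution used in [12]. Every statement below applies to both models.

An estimate holds *w.h.p.* if it holds with probability tending to 1. Its $O$ and $o$ bounds are deterministic, and may depend on $p$ and on the network.

### 3.2 Networks and terms

**Definition 1.** A *network* is a finite sequence of layers with integer matrices $\mathbf C_\ell,\mathbf A_\ell$ and integer vectors $\mathbf b_\ell$. Starting from the bit vector $\mathbf h_0(v)$ of the propositions true at $v$, it computes
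$$\mathbf h_{\ell+1}(v)=\mathrm{ReLU}\Big(\mathbf C_\ell\mathbf h_\ell(v)+\mathbf A_\ell\sum_{v\to u}\mathbf h_\ell(u)+\mathbf b_\ell\Big).$$
It *accepts* if the first coordinate of the last vector at vertex 1 is positive. We write $\mu_n(\mathcal N)$ for the probability that $\mathcal N$ accepts.

We describe networks by *terms*:
$$t::=1\mid 1_q\mid t+t\mid c\times t\mid t^+\mid \#t .$$
Here $q$ is a proposition, $c\in\mathbb Z$, $t^+=\max(t,0)$ and $(\#t)(v)=\sum_{v\to u}t(u)$. The *shape* of a term is the term with its coefficients $c$ erased.

Terms are closed under $\min$, $\max$ and absolute value. They take integer values, so the truth value $[t\ge0]=(t+1)^+-t^+$ is a term. In particular, the indicator of every $K^\#$-formula is a term.

**Fact 2.** *From a term $t$ one can compute a network that accepts iff $t$ is positive at vertex 1. Its depth and dimensions depend only on the shape of $t$.*

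*Proof.* Process the subterms $t'$ one per layer. Store $t'^+$ and $(-t')^+$, and copy the earlier coordinates forward. ∎

### 3.3 Two known results

Besides the inequalities of Markov, Chebyshev and Chernoff and Weyl's equidistribution criterion, we use the following.

**Fact 3** (local limit theorem, due to Platonov; see [20]). *Let $X$ be a sum of independent $\{0,1\}$-valued variables, with mean $\bar x$ and variance $\sigma^2>0$. For all integers $y$,*
$$\sigma\,\mathbb P(X=y)=\tfrac1{\sqrt{2\pi}}e^{-(y-\bar x)^2/2\sigma^2}+O(1/\sigma),$$
*with an absolute constant.*

Put $\exp_0(x)=x$ and $\exp_{h+1}(x)=2^{\exp_h(x)}$. Let $\log^*y$ be the least $h$ with $\exp_h(1)\ge y$. A function is *elementary* if it is computable in time $\exp_h$ of the input size for some fixed $h$.

**Fact 4** ([18]; see also [17]). *Every elementary function $\mathbb N^k\to\mathbb N$ is given by an expression built from variables, constants and the operations $x+y$, $(x-y)^+$, $xy$, $\lfloor x/y\rfloor$ and $2^x$.*

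## 4 Complexity of Convergence

**Theorem 5.** *From a program for a sequence $(r_k)$ of rationals in $[0,1]$, one can compute a network $\mathcal N$ and integers $n_0<n_1<\cdots$ with the following property. For every constant $p\in(0,1)$, in both models, as $k\to\infty$:*

1. *$\mu_n(\mathcal N)=r_k+o(1)$, uniformly for $n_k\le n\le 2^{n_k}$;*
2. *$\mu_n(\mathcal N)$ is within $o(1)$ of the interval with endpoints $r_k$ and $r_{k+1}$, uniformly for $n_k\le n\le n_{k+1}$.*

*The number of propositions, the depth and the dimensions of $\mathcal N$ are absolute constants.*

In particular, $\mu_n(\mathcal N)$ and $r_k$ have the same lower limit and the same upper limit.

**Example.** Take $r_k=k\bmod 2$. Then $\mu_n(\mathcal N)$ has lower limit 0 and upper limit 1. By item 1, the same holds along every arithmetic progression and after Cesàro averaging. So this oscillation, unlike the parity example of [12], survives the restriction to a residue class.

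A real is *limit-computable* if it is the limit of a computable sequence of rationals.

**Corollary 6.** *Fix a rational $p\in(0,1)$. The pairs $(\liminf\mu_n,\limsup\mu_n)$ realised by networks are exactly those realised by computable sequences of rationals in $[0,1]$. The limits are exactly the limit-computable reals in $[0,1]$.*

*Proof.* By enumerating graphs, $(\mu_n(\mathcal N))_n$ is itself such a sequence. Theorem 5 gives the converse. ∎

**Corollary 7.** *Fix a rational $p\in(0,1)$.*

1. *Deciding whether $\mu_n(\mathcal N)$ converges, and deciding whether it tends to 1, are both $\Pi^0_3$-complete.*
2. *No algorithm computes the limit with error below $1/2$ on all networks whose limit exists and lies in $\{0,1\}$.*

*Both statements hold already for networks of one fixed size.*

*Proof.* **Upper bound.** For a computable sequence, Cauchy's criterion and the statement that the limit is 1 are $\Pi^0_3$.

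**Lower bound.** Finiteness of a computably enumerable set is $\Sigma^0_2$-complete. So every $\Pi^0_3$ problem reduces to deciding whether all sets of a uniformly enumerable family $E_0,E_1,\dots$ are finite.

Run the enumerations in parallel. Print 1 at each step, and also print $1-2^{-i}$ whenever $E_i$ gains an element. If all the $E_i$ are finite, the printed sequence tends to 1. Otherwise it diverges. Now apply Theorem 5.

For item 2, let $r_k=1$ if a given machine halts within $k$ steps, and $r_k=0$ otherwise. ∎

Hence no effective proof system is sound and complete for almost-sure acceptance. The random features cannot be dispensed with.

**Proposition 8.** *Networks without propositions obey a zero-one law, and the limit is computable.*

*Proof.* Each coordinate of a network is a term. W.h.p. all out-degrees are $(1+o(1))pn$, so $\#^j1=(1+o(1))(pn)^j$ at every vertex. A nonzero integer combination of the terms $\#^j1$ then has the sign of its leading coefficient everywhere. By induction, every term equals, w.h.p. and at all vertices, such a combination or zero. The induction is effective. ∎

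## 5 Isolating a Small Random Subgraph

A network is a Lipschitz function of its aggregates, so it cannot multiply an unbounded number by a bit. It can, however, clip. For $g\ge0$ let
$$f|_g=\max(-g,\min(f,g)).$$
This equals $0$ where $g=0$, and equals $f$ where $g\ge|f|$. We therefore look for *gates*: terms that vanish outside a set and are large on it.

**Theorem 9.** *Let $\gamma_1,\dots,\gamma_8\in\{4^{-3},4^{-4},\dots\}$. There are terms $g_1,\dots,g_8$, computable from the $\gamma_i$, and random vertex sets $Z_1,\dots,Z_8$ such that:*

1. *w.h.p. the $Z_i$ are pairwise disjoint, $g_i=0$ outside $Z_i$, and $g_i\ge n^{1/4}$ on $Z_i$;*
2. *w.h.p. $|Z_i|=n^{\gamma_i+o(1)}$, and $|Z_j|=|Z_i|(1+O(|Z_i|^{-1/3}))$ whenever $\gamma_i=\gamma_j$;*
3. *up to $o(1)$ in total variation, given the sets $Z_i$, the edges inside $\{1\}\cup\bigcup_iZ_i$ are independent and have probability $p$.*

The rest of this section is the proof.

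### 5.1 Nested ties

Write $\gamma_i=2^{-k_i}$, so that $k_i\ge6$ is even, and let $k^*=\max_ik_i$. Distinct valuations of some propositions define disjoint *blocks*
$$P_1,\dots,P_6,\ Q,\ V_0,\dots,V_{k^*}.$$
We condition on the blocks, which w.h.p. all have size $\Theta(n)$.

One more proposition gives each vertex a sign $\chi(v)=\pm1$. If $1_T$ is a term, then so is the *balance* $\mathrm{bal}_T=\#(\chi1_T)$.

Call $T$ *even-handed* if $|T|\ge n^{1/5}$ and $|\sum_{u\in T}\chi(u)|\le|T|^{1/2}(\ln n)^{1/4}$. By Chebyshev's inequality, a set of size at least $n^{1/5}$ chosen independently of its signs is w.h.p. even-handed. This applies to the blocks.

**Fact 10.** *Let $T$ be even-handed and let $X=\sum_{u\in T}\chi(u)\varepsilon_u$. Here the $\varepsilon_u$ are independent Bernoulli$(p)$ variables, except that at most two may be frozen to 0 or 1. There is $\delta_T=|T|^{-1/2}n^{o(1)}$, not depending on the freezing, such that for all integers $y$,*
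$$\mathbb P(X=y)=\delta_T\big(1+O((1+|y|)\,|T|^{-1/2}n^{o(1)})\big).$$

*Proof.* Up to a shift, $X$ is a sum of independent bits. Let $\bar x$ and $\sigma^2=p(1-p)|T|$ be its mean and variance without freezing. Put $\delta_T=e^{-\bar x^2/2\sigma^2}/(\sigma\sqrt{2\pi})$. The exponent is $O(\sqrt{\ln n})$, so $\sigma\delta_T=n^{o(1)}$.

Freezing changes the mean and the variance by $O(1)$, and the Gaussian density is Lipschitz. So Fact 3 gives $\sigma\mathbb P(X=y)=\sigma\delta_T+O((1+|y|)/\sigma)$. ∎

Define
$$T_0=\{v\in V_0:\mathrm{bal}_Q(v)=0\},\qquad T_k=\{v\in V_k:\mathrm{bal}_Q(v)=\mathrm{bal}_{T_{k-1}}(v)=0\}.$$
The indicators of these sets are terms. Put $W_k=\#1_{T_k}$ and $w_k=p|T_k|$, and let $\alpha_k=\frac13+\frac16(-\frac12)^k$.

**Fact 11.** *W.h.p., each $T_k$ is even-handed and has size $n^{\alpha_k+o(1)}$. Moreover $|W_k(v)-w_k|\le n^{1/4}$ for all vertices $v$ and all even $k\ge6$.*

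*Proof.* We use induction on $k$. Expose the signs and edges inside $Q\cup V_0\cup\dots\cup V_{k-1}$. The events $u\in T_k$, for $u\in V_k$, depend on disjoint sets of unexposed edges.

For $k=0$, Fact 10 gives $|T_0|=n^{1/2+o(1)}$. Let $k\ge1$. Since $\alpha_{k-1}\ge1/4$, each event has probability $\delta_Q\delta_{T_{k-1}}(1+O(n^{-1/9}))$. So $|T_k|$ has mean $\nu(1+O(n^{-1/9}))$, where
$$\nu=|V_k|\,\delta_Q\,\delta_{T_{k-1}}=n^{1/2-\alpha_{k-1}/2+o(1)}=n^{\alpha_k+o(1)},$$
and $|T_k|$ is concentrated. The signs on $V_k$ have not been used, so $T_k$ is w.h.p. even-handed.

Now fix $v$. The events "$u\in T_k$ and $v\to u$", for $u\in V_k\setminus\{v\}$, also depend on disjoint sets of edges. Conditioning on $v\to u$ freezes at most one variable. So $W_k(v)$ has mean $p\nu(1+O(n^{-1/9}))$.

For even $k\ge6$ we have $\nu\le n^{0.34}$. By Chernoff's bound, $|T_k|$ and all the $W_k(v)$ are w.h.p. within $n^{1/5}$ of their means. The claim follows because $0.34-1/9<1/4$. ∎

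### 5.2 Boxes

Give each vertex the position $Y(v)=(\mathrm{bal}_{P_1}(v),\dots,\mathrm{bal}_{P_6}(v))\in\mathbb Z^6$. Define
$$\mathrm{Box}_i=[\,2i\,w_{k_i},\ (2i+1)\,w_{k_i}\,]^6,\qquad Z_i=\{v:Y(v)\in\mathrm{Box}_i\},$$
$$g_i=\Big(\min_{j\le6}\ \min\big(Y_j-2i\,W_{k_i},\ (2i+1)W_{k_i}-Y_j\big)\Big)^+ .$$

We have $w_{k_i}=n^{1/3+\gamma_i/6+o(1)}$. Boxes with equal $\gamma_i$ are disjoint by construction, and boxes with different $\gamma_i$ lie at different scales. All of them lie in the cube $[-\Lambda,\Lambda]^6$, where $\Lambda=n^{1/3+1/300}$.

Condition on the signs and on the edges with no endpoint in $\bigcup_jP_j$. This fixes the sets $T_k$. The six coordinates of $Y(v)$ are independent. By Fact 10, for all lattice points $y$ with $\|y\|_\infty\le2\Lambda$,
$$\mathbb P(Y(v)=y)=\delta\,(1+O(n^{-1/9})),\qquad \delta=\prod_j\delta_{P_j}=n^{-3+o(1)}.\tag{1}$$
For $u\ne v$, the positions $Y(u)$ and $Y(v)$ share at most one edge. Given that edge, they are independent and still satisfy (1). The second frozen variable in Fact 10 accounts for the missing loop in the undirected model.

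**Sizes.** Let $m_i=n\delta w_{k_i}^6=n^{\gamma_i+o(1)}$. Then $|Z_i|$ has mean $m_i(1+O(n^{-1/9}))$ and variance $O(m_i+m_i^2n^{-1/9})=O(m_i)$. Chebyshev's inequality gives $|Z_i|=m_i+O(m_i^{2/3})$ w.h.p. This proves item 2.

**Margins.** Consider the vertices whose position is within sup-distance $n^{0.3}$ of the boundary of a box or of the cube. By (1), their expected number is
$$O(n\,\delta\,\Lambda^5n^{0.3})=n^{-1/60+o(1)}.$$
So w.h.p. there are none. By Fact 11, replacing $w_{k_i}$ by $W_{k_i}(v)$ moves each face of $\mathrm{Box}_i$ by at most $17n^{1/4}=o(n^{0.3})$. This proves item 1.

### 5.3 Independence

Let $U=\{1\}\cup\{v:\|Y(v)\|_\infty\le\Lambda\}$. By (1), each vertex other than 1 lies in $U$ with conditional probability $n^{-49/50+o(1)}$. Also $|T_k|\le n^{1/2+o(1)}$, and by symmetry w.h.p. $1\notin T_k$. Hence w.h.p.
$$|U|\le n^{1/40}\quad\text{and}\quad U\cap T_k=\emptyset\ \text{ for all }k.\tag{2}$$

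Let $G$ be the random graph. Obtain $G'$ from $G$ by resampling the edges inside $U(G)$. Every position moves by at most $|U|$. By the margins, w.h.p. $U(G')=U(G)$.

Consider two labelled graphs with the same set $U$ that differ only in the edges inside it. The probability that $(G,G')$ equals this pair does not depend on their order. Thus $(G,G')$ is exchangeable on the event $U(G')=U(G)$. It follows that the laws of $G$ and $G'$ are within $o(1)$ in total variation. In particular, (2) holds w.h.p. for $G'$ too.

Vertices outside $U$ have the same successors in both graphs, and by (2) vertices inside $U$ belong to no $T_k$ in either graph. By induction on $k$, we get $T_k(G')=T_k(G)$. So the boxes agree, and by the margins the sets $Z_i$ agree.

Given $G$, the edges of $G'$ inside $U(G)$ are independent and have probability $p$. Since $G'$ has nearly the law of $G$, item 3 follows. ∎

## 6 Simulating Tests and Averages

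We apply Theorem 9 with the following names and exponents, for parameters $\gamma<\beta$ in $\{4^{-3},4^{-4},\dots\}$.

| Sets | $H_0,H_1$ | $S_1,S_2,S_3$ | $A$ | $R_1,R_2$ |
|---|---|---|---|---|
| Exponent | $\gamma/64$ | $\gamma/4$ | $\gamma$ | $\beta$ |

The *core* $C$ is the union of the first six sets, and $m=|C|=n^{\gamma+o(1)}$. The sets $R_1$ and $R_2$ serve as relays. By item 3 of Theorem 9, we may from now on condition on the eight sets and treat the edges among them and vertex 1 as independent.

*Core terms* are evaluated in the subgraph induced on $C$:
$$t::=1_Z\mid t+t\mid c\times t\mid t\cdot[t'>0]\mid\#t\mid\mathrm{avg}\,t .$$
Here $Z$ is one of the six sets of the core, $\#$ sums over the successors in $C$, and $\mathrm{avg}\,t=\frac1m\sum_{u\in C}t(u)$.

**Theorem 12.** *From a core term $t_0$ one can compute $\beta$, $\gamma$ and a term $g\ge0$ such that, w.h.p.,*
$$\{v:g(v)>0\}=\{v\in C:t_0(v)>0\}.$$
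*The exponents and the shape of $g$ depend only on the shape of $t_0$.*

*Proof.* Let $d(t)$ be the nesting depth of $\#$ and $\mathrm{avg}$ in $t$, tests included. The values of $t$ lie in $m^{-d(t)}\mathbb Z$ and are $O(m^{d(t)})$.

Let $d=d(t_0)$, and let $J$ be $d+2$ plus the number of tests in $t_0$. Choose
$$\beta\le\frac1{16J},\qquad\gamma\le\frac{\beta}{7(d+1)}.$$
Put $\eta=n^{-\beta/3}$ and $\rho=p^3|R_1||R_2|\,m$. Then
$$\eta m^d=o(m^{-d-2}),\qquad \rho=m^{2\beta/\gamma+1+o(1)}\ge m^{2d+1}.\tag{3}$$

We write $f|_Z$ for clipping by the gate of $Z$. The gate of $C$ is the sum of its six gates. Every term clipped in this way below is $O(\rho^Jm^d)=o(n^{1/4})$ on the set concerned. So $f|_Z=f\cdot1_Z$.

**Relaying.** By Chernoff's bound, the following hold w.h.p.

- Every $v\in C$ has $p|R_2|(1+O(\eta))$ successors in $R_2$, and at least $pm/2$ successors in $C$.
- Every $w\in R_2$ reaches every $u\in C$ through $p^2|R_1|(1+O(\eta))$ vertices of $R_1$.

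Define
$$\mathcal Rf=\Big(\#\big((\#((\#f)|_{R_1}))|_{R_2}\big)\Big)\Big|_C .$$
If $f$ vanishes outside $C$, then counting walks through $R_2$ and $R_1$ gives, for $v\in C$,
$$\mathcal Rf(v)=\frac\rho m\sum_{u\in C}(1+O(\eta))f(u).\tag{4}$$
This includes $u=v$ in the undirected model, which is the reason for using two relays.

**Units and thresholds.** Let $B_0=1|_C$ and $B_{j+1}=\mathcal RB_j$. By (4), $B_j=\rho^j(1+O(\eta))$ on $C$.

Obtain $\Theta_{j+1}$ from $B_j$ by applying the map $f\mapsto(\#f)|_C$ exactly $2\beta/\gamma-d$ times. Each application multiplies the values by $\Theta(m)$. So (3) gives
$$\Theta_{j+1}=\rho^{j+1}m^{-d-1+o(1)}\quad\text{on }C.\tag{5}$$

**Translation.** For a subterm $t$ and $j\ge d(t)$, define a term $t^{(j)}$. The translation commutes with sums and integer multiples, and
$$\begin{aligned}
(1_Z)^{(j)}&=B_j|_Z, &(\#t)^{(j)}&=(\#t^{(j)})|_C,\\
(\mathrm{avg}\,t)^{(j)}&=\mathcal R\,t^{(j-1)}, &(t\cdot[t'>0])^{(j)}&=t^{(j)}|_{g'},\quad g'=(t'^{(j+1)}-\Theta_{j+1})^+ .
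\end{aligned}$$
Starting from $t_0^{(d+1)}$, only indices up to $J$ occur. We claim that $t^{(j)}$ vanishes outside $C$, and that
$$t^{(j)}=\rho^j\big(t+O(\eta m^{d(t)})\big)\quad\text{on }C.$$

We argue by induction on $t$. The linear cases and the case of $\#$ are immediate, and the case of $\mathrm{avg}$ follows from (4). Consider a test at a vertex of $C$.

- If $t'\le0$, then $g'=0$ by (3) and (5).
- If $t'>0$, then $t'\ge m^{-d}$. So $g'\ge\rho^{j+1}m^{-d}/2\ge|t^{(j)}|$, and the clipping has no effect.

This proves the claim. The same two cases show that $g=(t_0^{(d+1)}-\Theta_{d+1})^+$ is as required. ∎

## 7 Arithmetic in the Core

A core term is *uniform* if, in every core, it has the same value at all vertices.

**Theorem 13.** *Let $a,b:\mathbb N^2\to\mathbb N$ be elementary, with $a\le b$ and $b\ge1$. From $e\in\mathbb N$ one can compute a uniform $\{0,1\}$-valued core term $t_e$, whose shape does not depend on $e$, with the following property. For any $\beta$ and $\gamma$, there is a random integer $L$ such that $\log^*L=\log^*n+O(1)$ w.h.p. and*
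$$\mathbb P(t_e=1)=\mathbb E\,\frac{a(e,L)}{b(e,L)}+o(1).$$

We prove this in Sections 7.1 to 7.5. Let $H=H_0\cup H_1$, $N=|H|$ and $s=|S_1|$. By Theorem 9,
$$s=N^{16+o(1)},\quad |A|=N^{64+o(1)},\quad |S_i|=s(1+O(N^{-5})),\quad |H_1|=|H_0|(1+O(N^{-1/3})).$$
We expose five independent families of edges, in this order:
$$A\to S_1\cup S_2\cup S_3,\qquad S_2\to H,\qquad H\to S_1,\qquad A\to H,\qquad H_0\to H_1 .$$

### 7.1 Registers

A *register* is a pair of uniform core terms, the second of which is always positive. Its value is their quotient. A set is *definable* if its indicator is a core term. Division by zero returns 0.

**Fact 14.**

1. *Registers are closed under the field operations and sign tests.*
2. *A Boolean combination of linear inequalities between core terms, with registers as coefficients, defines a definable set.*
3. *If $D$ and $D'$ are definable and $t$ is a core term, then $|D|/|D'|$ and the mean of $t$ over $D$ are registers.*

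*Proof.* The constant 1 is the sum of the six terms $1_Z$. Let $z$ be uniform. In a core term $t$, replace every $1_Z$ that lies outside all tests by $z\cdot[1_Z>0]$. By linearity, the result equals $z\cdot t$.

So core terms can be multiplied by uniform terms. Items 1 and 2 follow by clearing denominators. For item 3, divide $\mathrm{avg}\,1_D$ by $\mathrm{avg}\,1_{D'}$, and divide $\mathrm{avg}(t\cdot[1_D>0])$ by $\mathrm{avg}\,1_D$. ∎

### 7.2 Rounding and counting lattice points

Let $X_i=\#1_{S_i}$. On $A$, these are independent binomial variables. Put $\delta_0=(2\pi p(1-p)s)^{-1/2}=N^{-8+o(1)}$. Up to a factor $1+O(N^{-5})$, Fact 3 gives two estimates:

- $X_i$ takes each integer value within $3N^2$ of its mean with probability $\delta_0$;
- $X_1+X_2+X_3$ takes each integer value within $6$ of its mean with probability $\delta_0/\sqrt3$.

Consider these events, together with the intersections that fix all three $X_i$ in the stated ranges. There are $O(N^6)$ of them, and each is expected at $N^{40-o(1)}$ or more vertices of $A$. By Chernoff's bound, w.h.p. all their frequencies in $A$ match their probabilities up to a factor $1+O(N^{-5})$.

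By Chebyshev's inequality, the mean $\bar X_i$ of $X_i$ over $A$ is w.h.p. within 1 of $p|S_i|$. Let $c_i$ be the mean of $X_i$ over $\{v\in A:X_i\le\bar X_i<X_i+1\}$. This set is nonempty, so $c_i=\lfloor\bar X_i\rfloor$. Put $\xi_i=X_i-c_i$.

**Fact 15.** *W.h.p., the following hold for all values of the registers involved.*

1. *From a register $r\in[0,2N^2]$ we obtain a register equal to $\lfloor r\rfloor$.*
2. *For a polytope $\Pi\subseteq[0,2N]^3$ with register coefficients, we obtain a register equal to $|\Pi\cap\mathbb Z^3|+O(N^{-2})$.*
3. *There is a register $\theta=\sqrt3+O(N^{-5})$.*

*Proof.* For item 1, take the mean of $\xi_1$ over $\{v\in A:\xi_1\le r<\xi_1+1\}$. For items 2 and 3, take
$$\frac{|\{v\in A:\xi\in\Pi\}|}{|\{v\in A:\xi=0\}|}\qquad\text{and}\qquad\frac{|\{v\in A:\xi_1=0\}|}{|\{v\in A:\xi_1+\xi_2+\xi_3=0\}|}.$$
The frequency estimates above give the stated errors. ∎

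### 7.3 Logarithms

Let $\psi(z)=z-\lfloor z\rfloor-\frac12$. For real $M>0$, define
$$\Phi(M)=\sum_{1\le x\le M}\Big(1-\frac xM\Big)\psi(\sqrt3\,x),$$
where $x$ ranges over the integers. The next lemma is known in a sharper form [5]. The appendix gives a short proof.

**Lemma 16.** *$\Phi(M)\sim\kappa\ln M$ as $M\to\infty$, where $\kappa=1/(12\ln(2+\sqrt3))<1/15$.*

**Fact 17.** *W.h.p., from any integer register $M\in[1,N]$ we obtain a register $\tilde\Phi(M)=\Phi(M)+O(N^{-2})$.*

*Proof.* For integers $x\ge1$ and $y$, we have $|3x^2-y^2|\ge1$. So $\sqrt3x$ is at distance at least $1/(4x)$ from the integers. Hence $\lfloor\theta x\rfloor=\lfloor\sqrt3x\rfloor$ for $1\le x\le N$.

The polytope given by $1\le x$, $x+1\le z\le M$ and $1\le y\le\theta x$ therefore has
$$I=\sum_{x=1}^M(M-x)\lfloor\sqrt3x\rfloor$$
lattice points. Expanding $\psi$ gives
$$M\Phi(M)=\sqrt3\,\frac{M^3-M}6-\frac{M(M-1)}4-I .$$
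Now substitute the registers from items 2 and 3 of Fact 15. ∎

Let $N_0$ be the floor of the mean of $\#1_H$ over $S_2$. W.h.p. $N_0\sim pN$. Define registers $N_{i+1}=\lfloor\tilde\Phi(N_i)\rfloor$. For each fixed $i$, w.h.p.
$$N_{i+1}\sim\kappa\ln N_i,\qquad N_i\to\infty,\qquad 2^{N_{i+1}}\le N_i,\qquad\log^*N_i=\log^*n+O(1).\tag{6}$$

### 7.4 Exponentials

**Fact 18.** *W.h.p., from any integer register $x\in[0,N_4]$ we obtain a register equal to $2^x$.*

*Proof.* We first define a very small set that is split almost evenly. The register $\tilde\delta=|\{v\in A:\xi_1=0\}|/|A|$ satisfies $\tilde\delta\sim\delta_0$. Put
$$\Delta=\frac{N_2}{N_0\tilde\delta}=N^{7+o(1)},\qquad F=\{u\in H:0\le\xi_1(u)<\Delta\},\qquad F_0=F\cap H_0 .$$

Expose the edges $H\to S_1$. The vertices of $H$ join $F$ independently, with a common probability. Since $\Delta=o(\sqrt s)$, Fact 3 shows that this probability is $(1+o(1))N_2/N_0$. By Chebyshev's inequality, $f=|F|$ and $f_0=|F_0|$ satisfy, w.h.p.,
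$$f\sim N_2/p=O(\ln\ln N),\qquad f/f_0=2+O(N_2^{-1/3}).$$

Next expose the edges $A\to H$. A vertex of $A$ has a given set $F'\subseteq F$ as its successors in $F$ with probability $p^{|F'|}(1-p)^{f-|F'|}=N^{-o(1)}$. By Chernoff's bound, w.h.p. all $2^f$ frequencies match these probabilities up to a factor $1+O(N^{-5})$. Therefore, for all $x\le N_4$,
$$\frac{|\{v\in A:\#1_F=x\}|}{|\{v\in A:\#1_F=\#1_{F_0}=x\}|}
=\frac{\binom fx}{\binom{f_0}x}\big(1+O(N^{-5})\big)=2^x\big(1+O((x+1)N_2^{-1/3})\big).$$
As $N_4=O(\ln\ln N_2)$, this equals $2^x+o(1)$. Add $1/2$ and take the floor. ∎

### 7.5 Running the computation

Fix expressions for $a$ and $b$ as in Fact 4. There is a constant $h$, independent of $e$, such that all their subexpressions are at most $\exp_h(e+L)$ at the input $(e,L)$.

Take $L=N_{h+5}$, and supply $e$ as the term $e\times1$. By (6), w.h.p. $e+L\le N_{h+4}$ and $\exp_h(N_{h+4})\le N_4$. So every intermediate value is at most $N_4$. By Facts 14, 15 and 18, we obtain a register $r$ that w.h.p. equals $a(e,L)/b(e,L)$.

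It remains to accept with probability $r$. So far, no value has depended on the edges $H_0\to H_1$. Their number $E$ is binomial, and $E/|H_0|$ is the mean of $\#1_{H_1}$ over $H_0$.

Let $\omega$ be the fractional part of $N_1E/|H_0|$. It is given by a register, because $N_1E/|H_0|\le N^2$. Condition on the first four families of edges. For every fixed integer $j\ne0$,
$$\big|\mathbb E\,e^{2\pi \mathrm i j\omega}\big|=\big|1-p+p\,e^{2\pi \mathrm i jN_1/|H_0|}\big|^{|H_0||H_1|}\le e^{-\Omega(N_1^2)}\to0 .$$
By Weyl's criterion, $\omega$ is asymptotically uniform on $[0,1]$. So the conditional probability of $\omega<r$ is $r+o(1)$, uniformly in $r$. The term $t_e=[\omega<r]$ proves Theorem 13. ∎

### 7.6 Proof of Theorem 5

Let $e$ be a machine that prints $r_0,r_1,\dots$, completing $r_k$ at step $\tau_k$, with $\tau_0<\tau_1<\cdots$.

For an arbitrary machine $e$, let $a(e,L)/b(e,L)$ be the last fraction in $[0,1]$ that it prints within $\lfloor\sqrt{\log^*L}\rfloor$ steps. If there is none, take $0/1$. The functions $a$ and $b$ are elementary.

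Theorem 13 gives a core term $t_e$, and Theorem 12 turns it into a term $g$. Let $\mathcal N$ be the network for $\#g$ given by Fact 2. Its size does not depend on $e$, and its construction does not involve $p$.

W.h.p. vertex 1 has a successor in $C$, so w.h.p. $\mathcal N$ accepts iff $t_e=1$. Hence
$$\mu_n(\mathcal N)=\mathbb E\,\frac{a(e,L)}{b(e,L)}+o(1).$$

Put $n_k=\exp_{\tau_k^2+\tau_k}(1)$, and recall that $\log^*L=\log^*n+O(1)$ w.h.p. Let $k$ be large.

- If $n_k\le n\le2^{n_k}$, then w.h.p. $\lfloor\sqrt{\log^*L}\rfloor=\tau_k$. So the fraction is $r_k$.
- If $n_k\le n\le n_{k+1}$, then w.h.p. $\tau_k\le\lfloor\sqrt{\log^*L}\rfloor\le\tau_{k+1}$. So the fraction is $r_k$ or $r_{k+1}$.

These are the two items of the theorem. ∎

**Remark.** W.h.p. the term $g$ is positive somewhere iff $t_e=1$. So Theorem 5 also holds for graph classification, by testing whether the sum, mean or maximum of $g$ is positive.

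## 8 Open Problems

- Does Theorem 5 hold for the trees of growing branching factor studied in [12]? Our registers are consistent because all vertices read the same core, and a tree has no such shared part.
- How small can the networks be? Proposition 8 shows that one proposition is necessary. We do not know whether one is enough.
- What happens when $p$ tends to 0 while $pn$ tends to infinity?
- Which smooth unbounded activations give the same result? Our gates vanish exactly outside their sets, and the proof uses this.

## Appendix: Growth of $\Phi$

*Proof of Lemma 16.* We use the classical reciprocity argument for sawtooth sums. Let $\lambda=2+\sqrt3$, so that $1/\lambda=2-\sqrt3$ and $\lambda+1/\lambda=4$. For positive integers $x$,
$$\psi(\lambda x)=\psi(\sqrt3x),\qquad\psi(x/\lambda)=-\psi(\sqrt3x).$$
Put $S(z)=\sum_{1\le x\le z}\psi(\sqrt3x)$. Then $\Phi(M)=\frac1M\int_0^MS(z)\,dz$.

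The line $y=\lambda x$ splits the lattice points of $[1,z]\times[1,\lambda z]$ into two parts:
$$\lfloor z\rfloor\lfloor\lambda z\rfloor=\sum_{1\le x\le z}\lfloor\lambda x\rfloor+\sum_{1\le y\le\lambda z}\lfloor y/\lambda\rfloor .$$
With $u=\lfloor z\rfloor+\frac12$ and $v=\lfloor\lambda z\rfloor+\frac12$, this reads
$$\Big(u-\frac12\Big)\Big(v-\frac12\Big)=\frac\lambda2\Big(u^2-\frac14\Big)+\frac1{2\lambda}\Big(v^2-\frac14\Big)-\frac{u+v-1}2-S(z)+S(\lambda z).$$
Since $\lambda u-v=\psi(\lambda z)-\lambda\psi(z)$, it simplifies to
$$S(\lambda z)-S(z)=\frac14-\frac{(\lambda\psi(z)-\psi(\lambda z))^2}{2\lambda}.$$

Average this identity over $z\in[0,M]$. As $\lambda$ is irrational, the curve $(z,\lambda z)$ is equidistributed modulo 1 [9]. The function $\psi$ has mean 0 and mean square $1/12$. Hence
$$\Phi(\lambda M)-\Phi(M)\longrightarrow\frac14-\frac{\lambda^2+1}{24\lambda}=\frac1{12}.$$
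Finally, $\Phi$ is bounded on $[1,\lambda]$. Summing along $M,M/\lambda,M/\lambda^2,\dots$ gives $\Phi(M)\sim\ln M/(12\ln\lambda)$. ∎
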